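\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Worst-Case Rates of All Momentum Mixtures: Application to Tempered Fractional Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient methods whose memory kernel is an arbitrary positive mixture of decaying exponentials. This class contains the heavy-ball method, Nesterov's method, aggregated momentum and Tempered Fractional Gradient Descent (TFGD). We show that on $L$-smooth, $\mu$-strongly convex losses its behavior is governed, up to absolute constants, by quadratics and regular polygons. If a kernel fails an explicit test at the roots of unity, the method fails to converge on some loss in three variables. If it passes the test for $(\mu/4,4L)$, the method converges on every loss as fast as it does on the scalar quadratic $\mu x^2/2$, up to an absolute factor, and this speed is given by an explicit formula. The constants do not depend on the kernel or the dimension. With $\kappa=L/\mu$, it follows that optimally tuned TFGD of order $\alpha$ needs $\Theta(\min\{\kappa,\ \kappa^{1/(1+\alpha)}/(1-\alpha)\})$ iterations per digit of accuracy, uniformly in $\alpha$. Thus every fractional order accelerates, although neither $\alpha=0$ nor $\alpha=1$ does, and the best order gives $\Theta(\sqrt\kappa\log\kappa)$. Aggregated momentum with its standard damping coefficients gives $\Theta(\sqrt\kappa\log^{3/2}\kappa)$. Every mixture needs $\Omega(\sqrt{\kappa/(1-a_1/a_0)})$, where $a_0,a_1$ are its first two weights, and this bound is sharp.
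\end{abstract}

\section{Introduction}\label{sec:intro}

Many optimizers move along a weighted sum of past gradients,
\begin{equation}\label{eq:method}
\bt_{k+1}=\bt_k-\sum_{j=0}^{k}a_j\nabla\LL(\bt_{k-j}).
\end{equation}
Geometric weights give the heavy-ball method \cite{polyak}. Sums of geometric sequences give Nesterov's method \cite{nesterov}, quasi-hyperbolic momentum \cite{qhm}, aggregated momentum \cite{aggmo} and the momentum part of AdEMAMix \cite{ademamix}. Naifar \cite{naifar} proposed \emph{Tempered Fractional Gradient Descent} (TFGD), whose weights have the generating function $\eta(1-e^{-\lambda}z)^{-\alpha}$. They mix a continuum of geometric sequences. All these proposals raise the same question: which memory makes a method faster, and by how much?

On quadratic losses the question reduces to locating the roots of a characteristic function. Yarotsky \cite{yarotsky} used this viewpoint to show that power-law memory accelerates quadratic problems. Quadratics can be misleading, however. The heavy-ball method accelerates on them, but with Polyak's tuning it can cycle on a smooth strongly convex loss \cite{lrp}. Goujaud, Taylor and Dieuleveut \cite{gtd} proved that no tuning accelerates on the whole class. Recently, Hernanz \cite{hernanz} found the optimal constant for the heavy-ball method, Pokutta and Stellato \cite{pokutta} found the exact asymptotic rate of Nesterov's method, and Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{pvt} analyzed acceleration and its failure in a family of heavy-ball discretizations.

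Much less is known when there are many time scales. Danilova's guarantees for aggregated momentum \cite{danilova} are not accelerated. The linear rate of Lee, Lee and Kim \cite{lee} for fractional descent assumes bounds on the gradient history, and it does not improve on gradient descent. For TFGD, the paper \cite{naifar} suggests a gain by the \emph{alignment coefficient} $d_{\alpha,\lambda}=(1-e^{-\lambda})^{-\alpha}$. This coefficient is unbounded as $\lambda\to0$, so some mechanism must limit the gain.

We treat all positive mixtures of geometric weights together. Put $A(z)=\sum_j a_jz^j$. The \emph{polygon test} $\PT(\mu,L)$ requires $LA(-1)\le2$ and
\begin{equation}\label{eq:test}
\re\big(zA(z)\big)+\frac{1-\re z}{L}+\frac\mu2|A(z)|^2\ge0
\qquad\text{for }z=e^{2\pi i/K},\quad K=3,4,\dots
\end{equation}
Let $\rho$ be the worst-case linear rate on $L$-smooth, $\mu$-strongly convex losses, and let $\kappa=L/\mu$. There are two contributions.

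1. \textbf{A classification of all mixtures} (Theorem \ref{thm:main}). If $\PT(\mu,L)$ fails, the method does not converge on some loss in $\mathbb R^3$. If $\PT(\mu/4,4L)$ holds, then $1-\rho$ is within absolute constants of an explicit number $\Gamma$, and also of its value on the single loss $\mu x^2/2$. So convergence on a slightly larger class already forces convergence at the quadratic speed.

2. \textbf{Optimal tunings} (Section \ref{sec:app}). We obtain matching upper and lower bounds for TFGD of every order, for aggregated momentum, and for all kernels with a prescribed ratio $a_1/a_0$. We also show that a mixture with small leading weight runs at its quadratic speed as soon as a plain gradient step supplies one third of that weight. No smaller fraction suffices.

Both halves of the proof start from known devices. Cycles on regular polygons are due to \cite{gtd} for the heavy-ball method, and related periodic constructions occur in control theory \cite{seiler}. Our convergence certificate is the weighted off-by-one inequality of \cite{lrp}, used in the frequency domain as in \cite{boczar}. To our knowledge, the new fact is that these two devices match for every mixture, with constants that do not depend on it. The main step is Lemma \ref{lem:margin}, which turns the absence of polygons into a quantitative margin at every frequency.

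\subsection*{Comparative Advantages}
\begin{itemize}
\item \textbf{Vs. Analyses of Particular Methods}: The results of \cite{gtd,hernanz,pokutta,pvt} give sharper constants for the methods they treat. Ours allow any number of time scales, including a continuum, and contain heavy-ball non-acceleration as the case $\alpha=1$.
\item \textbf{Vs. Earlier Work on Long Memory}: The accelerated rates hold on all smooth strongly convex losses, with no assumption on the trajectory, and come with matching lower bounds.
\item \textbf{Vs. Numerical Certificates}: The semidefinite programs of \cite{lrp,thg} treat one parameter choice at a time and grow with the memory or the horizon. Our criterion can be optimized by hand over a whole family.
\end{itemize}

Sections \ref{sec:prelim} and \ref{sec:assump} fix the setting. Section \ref{sec:results} proves the classification. Section \ref{sec:impl} gives simple forms of the test and a version of TFGD with logarithmic memory. Section \ref{sec:app} derives the optimal tunings, and Section \ref{sec:conc} lists what remains open.

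\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Momentum Mixture]\label{def:mix}
A \emph{mixture} is a nonzero finite positive measure $\nu$ with compact support in $(0,1]$. It defines the method \eqref{eq:method} with $a_j=\int(1-t)^j\,d\nu(t)$, where $0^0=1$. We put $\ell=\min\operatorname{supp}\nu$ and
\[
M(u)=\int\frac{d\nu(t)}{u+t},\qquad R(u)=\big(uM(u)\big)'=\int\frac{t\,d\nu(t)}{(u+t)^2}.
\]
The complex variables $z,\zeta,u$ are always linked by $\zeta=1/z=1+u$, so that $zA(z)=M(u)$.
\end{definition}

An atom at $t$ is a momentum buffer with coefficient $1-t$, and an atom at $1$ is a plain gradient step. Nesterov's method with step $\eta$ and momentum $\beta$, written for its query points, has mass $\eta$ at $1$ and mass $\eta\beta$ at $1-\beta$.

\begin{definition}[TFGD, \cite{naifar}]\label{def:tfgd}
For $0<\alpha\le1$ and $\lambda,\eta>0$, TFGD is \eqref{eq:method} with $a_j=\eta w_je^{-\lambda j}$, where $\sum_jw_jz^j=(1-z)^{-\alpha}$.
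\end{definition}

The weights are displayed as $\binom{\alpha}{j}$ in \cite{naifar}, but Lemma 4.1 of that paper and its coefficient $d_{\alpha,\lambda}$ use this generating function, for which $w_j=\binom{j+\alpha-1}{j}$. We follow the generating function. For $\alpha<1$ the $w_j$ are the moments of the Beta$(\alpha,1-\alpha)$ law, and $\alpha=1$ is the heavy-ball method. So TFGD is a mixture, with $a_0=\eta$, $\ell=1-e^{-\lambda}$, $A(1)=\eta d_{\alpha,\lambda}$ and
\begin{equation}\label{eq:tfgd}
M(u)=\eta(1+u)^{\alpha-1}(u+\ell)^{-\alpha},\qquad
R(u)=M(u)\Big(\frac{1-\alpha}{1+u}+\frac{\alpha\ell}{u+\ell}\Big).
\end{equation}

\begin{definition}[Rate Index]\label{def:index}
Given $\mu>0$, let $s$ be the unique positive solution of $s=\mu M(s)$. Let $\tau$ be the largest number in $(0,1]$ such that $F=1/M$ continues holomorphically to the disc $|u|<\tau$. The \emph{rate index} is
\[
\Gamma=\min\{\tau,D\},\qquad\text{where}\quad D=\mu R(s)=\mu\int\frac{t\,d\nu(t)}{(s+t)^2}.
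\]
\end{definition}

The function $M$ is holomorphic and has no zeros off $[-1,-\ell]$. Hence $\tau\ge\ell$, and $F$ is holomorphic for $\zeta\notin[0,1-\tau]$. Informally, $s$ is the natural frequency at curvature $\mu$, $D$ is the damping at that frequency, and $\tau$ is the relaxation rate of the memory.

\begin{definition}[Frequency Notation]\label{def:freq}
For $\omega\in[0,\pi]$ put $\xi=1-\cos\omega$ and $r=|e^{i\omega}-1|=\sqrt{2\xi}$. The letter $A$ without an argument means $A(e^{i\omega})$. Put
\[
\phi(\omega)=\re(e^{i\omega}A),\qquad T(\omega)=\frac\xi L+\frac\mu2|A|^2 .
\]
Then \eqref{eq:test} says that $\phi+T\ge0$ at $\omega=2\pi/K$. Replacing $(\mu,L)$ by $(\mu/4,4L)$ replaces $T$ by $T/4$.
\end{definition}

\section{Assumptions}\label{sec:assump}

\begin{assumption}[Smoothness]\label{as:smooth}
The loss $\LL:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient.
\end{assumption}

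\begin{assumption}[Strong Convexity]\label{as:convex}
The loss is $\mu$-strongly convex, and $\kappa=L/\mu\ge2$.
\end{assumption}

Let $\FF_{\mu,L}$ be the class of such losses in all dimensions, and let $\bt^*$ denote the minimizer. The worst-case rate is
\[
\rho=\limsup_{k\to\infty}\Big(\sup_{\LL\in\FF_{\mu,L},\ \bt_0\ne\bt^*}\frac{\|\bt_k-\bt^*\|}{\|\bt_0-\bt^*\|}\Big)^{1/k}.
\]
Let $\rho_\mu\le\rho$ be the same quantity for the single loss $\mu x^2/2$ on $\mathbb R$. When $\rho<1$, we measure the number of iterations per digit by $1/(1-\rho)$. The method always starts with empty memory, as in \eqref{eq:method}. All constants, including those implied by $O$, $\lesssim$ and $\asymp$, are absolute.

\section{Main Results}\label{sec:results}

\begin{lemma}[Elementary Estimates]\label{lem:basic}
Every mixture has the following properties for $0<\omega\le\pi$.
\begin{enumerate}
\item[(i)] We have $a_0/2\le A(-1)\le a_0$. With $N_t=|e^{i\omega}-1+t|$,
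\[
\frac{r+t}3\le N_t\le r+t,\qquad \frac{M(r)}{\sqrt2}\le\frac1{\sqrt2}\int\frac{d\nu}{N_t}\le|A|\le3M(r).
\]
\item[(ii)] We have $\phi=\int\phi_t\,d\nu$, where
\begin{equation}\label{eq:phit}
\phi_t=\frac{t-\xi}{N_t^2}=\frac{t(1+t/2-\xi)}{N_t^2}-\frac12,\qquad N_t^2=t^2+2(1-t)\xi .
\end{equation}
Both $\phi$ and $|A|$ are nonincreasing in $\omega$. Also $\phi\ge-a_0$, $\re A>0$, and $\re A+\phi>0$ for $\omega<\pi$.
\item[(iii)] The function $yR(y)/M(y)$ is nondecreasing for $y>0$. It equals $D$ at $y=s$.
\item[(iv)] $\frac14\min\{\ell,\mu A(1)\}\le\Gamma\le D\le s\le\min\{\mu A(1),\sqrt{\mu a_0}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\beta=1-t$ and $z=e^{i\omega}$, so that $A=\int(1-\beta z)^{-1}d\nu$ and $N_t=|1-\beta z|$.

(i) The first claim follows from $A(-1)=\int(1+\beta)^{-1}d\nu$. The bounds on $N_t$ follow from $N_t\ge t$ and $|N_t-r|\le t$. The numbers $(1-\beta z)^{-1}$ lie in one closed quadrant, which gives the lower bound on $|A|$.

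(ii) Formula \eqref{eq:phit} is a direct computation. For $\omega'>\omega$, with primes marking values at $\omega'$, it gives
\begin{equation}\label{eq:drop}
\phi_t-\phi_t'=\frac{t(2-t)(\xi'-\xi)}{N_t^2\,(N_t')^2}>0 .
\end{equation}
So $\phi$ decreases to $\phi(\pi)=-A(-1)\ge-a_0$. Next, $\re(1-\beta z)^{-1}=1+\beta\phi_t$ is positive and nonincreasing. Integrating the real part of
\[
\frac1{(1-\beta_1z)(1-\beta_2\bar z)}=\frac1{1-\beta_1\beta_2}\Big(\frac1{1-\beta_1z}+\frac1{1-\beta_2\bar z}-1\Big)
\]
against $\nu\otimes\nu$ shows that $|A|^2$ is nonincreasing. Finally, $\re A+\phi=(1+\cos\omega)\int tN_t^{-2}d\nu$.

(iii) Put $I_n=\int(y+t)^{-n}d\nu$. The function is $y-y^2I_2/I_1$. Since $I_1I_3\ge I_2^2$, its derivative satisfies
\[
1-2y\frac{I_2}{I_1}+2y^2\frac{I_3}{I_1}-y^2\frac{I_2^2}{I_1^2}\ge\Big(1-y\frac{I_2}{I_1}\Big)^2\ge0.
\]

(iv) The upper bounds follow from $R(s)\le M(s)\le\min\{M(0),a_0/s\}$ and $M(0)=A(1)$. For the lower bound, $\tau\ge\ell$ and $D\ge s\ell/(s+\ell)\ge\frac12\min\{s,\ell\}$. If $s\le\ell$, then $s=\mu M(s)\ge\mu M(0)/2$.
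\end{proof}

\begin{lemma}[From Polygons to All Frequencies]\label{lem:all}
If $\PT(\mu,L)$ holds, then $\phi\ge-\frac32T$ on $(0,\pi]$.
\end{lemma}
\begin{proof}
Put $\omega_K=2\pi/K$. The inequality $\phi+T\ge0$ holds at $\omega_K$ for all $K\ge2$, where the case $K=2$ follows from $LA(-1)\le2$. The ratio $(1-\cos\omega_K)/(1-\cos\omega_{K+1})$ is at most $3/2$. Indeed, it equals $4/3$, $3/2$ and $1.447\ldots$ for $K=2,3,4$, and it is at most $(1+1/K)^2\le1.44$ for $K\ge5$. For $\omega\in[\omega_{K+1},\omega_K]$, Lemma \ref{lem:basic}(ii) now gives $\phi(\omega)\ge\phi(\omega_K)\ge-T(\omega_K)\ge-\frac32T(\omega)$.
\end{proof}

Suppose that \eqref{eq:method} is run with iterates $x_k$ and with vectors $hx_k+q_k$ in place of the gradients. The formal series $X=\sum x_kz^k$ and $Q=\sum q_kz^k$ then satisfy
\begin{equation}\label{eq:gen}
P_h(z)X(z)=x_0-zA(z)Q(z),\qquad P_h(z)=1-z+hzA(z).
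\end{equation}
We write $P_h=M\cdot(\Psi+h)$, where $\Psi=(1-z)F=uF/\zeta$, and we define
\begin{equation}\label{eq:H}
\begin{split}
H&=\re\big[-\bar u(\Psi+L)(\bar\Psi+\mu)\big]\\
&=-(\re u)\big(|\Psi|^2+\mu L\big)-L\re(u\Psi)-\mu\re(\bar u\Psi).
\end{split}
\end{equation}
At $\zeta=e^{i\omega}\ne1$ we have $-u^2/\zeta=r^2$ and $|\Psi|=r/|A|$. Therefore
\begin{equation}\label{eq:circle}
\xi\big(|\Psi|^2+\mu L\big)=LT|\Psi|^2,\qquad -\re(u\Psi)=\phi|\Psi|^2,\qquad \re(\bar u\Psi)=|\Psi|^2\re A .
\end{equation}

\begin{lemma}[Stability on Quadratics]\label{lem:quad}
If $0<hA(-1)<2$, then $P_h$ has no zero in $|z|\le1$.
\end{lemma}
\begin{proof}
We have $P_h(\pm1)>0$. At $z=e^{i\omega}$ with $0<\omega<\pi$,
\[
\im\frac{P_h(z)}{1-z}=\frac{h(\re A+\phi)}{2\sin\omega}>0.
\]
So $P_h$ has no zero on the unit circle, and the number of zeros inside is constant for $h$ in the stated range. For small $h$, Rouch\'e's theorem gives exactly one zero in a slightly larger disc. This zero is real and close to $1$. It exceeds $1$ because $P_h>0$ on $[0,1]$.
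\end{proof}

A periodic orbit of \eqref{eq:method} needs a suitable past, whereas the method starts with none. In the next proof one extra coordinate steers the iterates onto the orbit.

\begin{theorem}[Necessity of the Test]\label{thm:cycle}
If $\PT(\mu,L)$ fails, there are a loss in $\FF_{\mu,L}$ on $\mathbb R^3$ and a starting point for which \eqref{eq:method} does not converge.
\end{theorem}
\begin{proof}
If $LA(-1)>2$, then $P_L$ vanishes in $(-1,0)$. By \eqref{eq:gen}, the iterates on $L\|\bt\|^2/2$ are unbounded. So assume that $LA(-1)\le2$ and that $\phi+T<0$ at $\omega=2\pi/K$ for some $K\ge3$. Put $\zeta=e^{i\omega}$ and identify $\mathbb R^2$ with $\mathbb C$.

\emph{A forced orbit.} Run the recursion from $x_0=0$ with the vectors $\mu x_k+q_k$, where $q_k=\zeta^k$. Put $p_k=(L-\mu)x_k-q_k$. By \eqref{eq:gen} and Lemma \ref{lem:quad},
\[
x_k=-\frac{\zeta^k}{\Psi+\mu}+o(1),\qquad p_k=-Z\zeta^k+o(1),\qquad Z=\frac{\Psi+L}{\Psi+\mu},
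\]
with $\Psi$ evaluated at $\zeta$. By \eqref{eq:circle}, the numbers $\re[(1-\bar\zeta)Z]$ and $\re[(1-\zeta)Z]$ are positive multiples of
\[
LT+L\phi-\mu\re A\qquad\text{and}\qquad LT-L\re A+\mu\phi .
\]
Both are negative, because $\re A>-\phi>T>0$. This means that $|\arg(-Z)|<\pi/K$. Let $\sigma(p)=\max_j\langle\zeta^j,p\rangle$. It follows that $q_k\in\partial\sigma(p_k)$ for all $k\ge k_0$, for some $k_0$.

\emph{A third coordinate.} Let $y_k$ be the iterates on $hy^2/2$, with $y_0\ne0$. Then $y_k/y_0$ is a polynomial in $h$ of degree exactly $k$. By avoiding a countable set we can fix $h\in(\mu,L)$ such that the $y_k$ are nonzero and distinct. They tend to $0$ by Lemma \ref{lem:quad}. Hence $\inf_{j\ne k}|y_j-y_k|>0$ for each $k$. Put
\[
\tilde p_k=\big(p_k,(L-h)y_k\big),\qquad \tilde q_k=\big(q_k,(h-\mu)y_k\big),\qquad v_k=\sigma(p_k)+b\,y_k^2,
\]
where $b=(L-h)(h-\mu)/2$. Then
\[
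v_j-v_k-\langle\tilde q_k,\tilde p_j-\tilde p_k\rangle=\big[\sigma(p_j)-\sigma(p_k)-\langle q_k,p_j-p_k\rangle\big]+b(y_j-y_k)^2 .
\]
The bracket is bounded, does not depend on $y_0$, and is nonnegative when $k\ge k_0$ or $j=k$. For large $y_0$ the whole expression is therefore nonnegative for all $j,k$.

\emph{Interpolation.} We argue as in \cite{thg}. The function $V(p)=\sup_k\{v_k+\langle\tilde q_k,p-\tilde p_k\rangle\}$ is finite and convex, and $\tilde q_k\in\partial V(\tilde p_k)$. Define
\[
\LL(\bt)=\frac\mu2\|\bt\|^2+\frac1{L-\mu}\min_p\Big\{V(p)+\frac12\|(L-\mu)\bt-p\|^2\Big\}.
\]
A Moreau envelope with parameter one is convex with a $1$-Lipschitz gradient, so $\LL\in\FF_{\mu,L}$. At $\bt_k=(x_k,y_k)$ we have $(L-\mu)\bt_k=\tilde p_k+\tilde q_k$. The minimum is thus attained at $\tilde p_k$, and $\nabla\LL(\bt_k)=\mu\bt_k+\tilde q_k$. So $(\bt_k)$ is the trajectory of \eqref{eq:method} on $\LL$. Its cluster points are the vertices of a regular $K$-gon.
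\end{proof}

\begin{theorem}[Speed Limit]\label{thm:limit}
If $LA(-1)\le2$, then $1-\rho_\mu\lesssim\Gamma$.
\end{theorem}
\begin{proof}
Put $\gamma=1-\rho_\mu$, which lies in $(0,1]$ by Lemma \ref{lem:quad}. Write $P_\mu$ as $P(u)=u/(1+u)+\mu M(u)$. By \eqref{eq:gen}, $1/P$ continues holomorphically to $|\zeta|>\rho_\mu$. In the disc $|u|<\gamma$, the functions $P$ and $M$ are therefore meromorphic, and $P$ has no zero. By Stieltjes inversion, $\nu$ consists of isolated atoms on $(0,\gamma)$. Between two consecutive poles $P$ would take every real value. So there is at most one such atom. If it exists, call its position $t_1$ and its mass $m_1$.

\emph{Step 1: $\gamma\le40s$.} For one of the two values $y=\gamma/2$ and $y=\gamma/8$, the interval $(y/2,2y)$ carries no mass. On the circle $|u|=y$ we then have $|u+t|\ge(y+t)/3$ for $t\in\operatorname{supp}\nu$. If $y\ge5s$, then on this circle
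\[
|\mu M(u)|\le3\mu M(y)\le3s<2y/3\le|u/(1+u)|.
\]
By Rouch\'e's theorem, $P$ has one more zero than it has poles inside the circle. This is a contradiction, so $y<5s$.

\emph{Step 2: $\gamma\lesssim\tau$.} We may assume $\tau\le\gamma/6$. The singularity of $1/M$ on $|u|=\tau$ is then a zero of $M$, which can only be $-\tau$. This requires an atom at $t_1<\tau$. Write $M(u)=m_1/(u+t_1)+M_2(u)$, where $M_2$ is positive and decreasing on $(-\gamma,\infty)$. With $b=M_2(-\tau)$ we get $m_1=(\tau-t_1)b\le\tau b$, and hence $M(-3\tau)\ge b/2$.

Since $P(-\tau)<0$ and $P$ has no zero or pole on $[-3\tau,-\tau]$, we have $P(-3\tau)<0$. This gives $\mu b/2\le3\tau/(1-3\tau)\le6\tau$. Consequently $s=\mu M(s)\le12\tau(\tau/s+1)$, so $s\le13\tau$. Now apply Step 1.

\emph{Step 3: $\gamma\lesssim D$.} Using $\mu sM(s)=s^2$, we find
\begin{equation}\label{eq:pert}
u(1+u)P(u)=\big[u^2+s^2(1+u)\big]+(1+u)(u-s)\,\mu\int\frac{t\,d\nu}{(u+t)(s+t)} .
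\end{equation}
We have $s^2\le\mu a_0\le4/\kappa\le2$. So the bracket has a root $u_+$ with $|u_+|=s$, $|1+u_+|=1$ and $\im u_+\ge s/\sqrt2$. On the disc $|u-u_+|\le s/2$ the bracket has modulus at least $s|u-u_+|/2$. On the same disc $|u+t|\gtrsim s+t$, so the last term of \eqref{eq:pert} has modulus at most $C_0sD$.

If $3C_0D\le s/2$, Rouch\'e's theorem gives a zero of $P$ within $3C_0D$ of $u_+$, and thus $\rho_\mu\ge1-3C_0D$. Otherwise $s\le6C_0D$, and Step 1 applies.
\end{proof}

We turn to the converse. The difficulty is that the positive and negative contributions to $\phi$ can nearly cancel over a long range of frequencies. The next lemma shows that enough margin remains in spite of this.

\begin{lemma}[Margin]\label{lem:margin}
Assume $\PT(\mu/4,4L)$ and put $S=\phi+T/2$. Then, on $(0,\pi]$,
\begin{equation}\label{eq:margin}
S\ge\frac T8\qquad\text{and}\qquad \frac{D\,M(r)}{r}\lesssim\max\Big\{1,\frac sr\Big\}^2S .
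\end{equation}
\end{lemma}
\begin{proof}
Lemma \ref{lem:all} for $(\mu/4,4L)$ gives $\phi\ge-\frac38T$, which is the first claim. With Lemma \ref{lem:basic}(i) it implies
\begin{equation}\label{eq:muM}
\mu M(r)^2\le4T\le32S .
\end{equation}
If $r\ge1$, then $S\ge1/(16L)$, $M(r)\le a_0\le1/L$ and $D\le\sqrt{\mu a_0}\le1$. This proves the second claim in that case.

Let $r<1$. Split $\nu$ into its parts on $\{t\le r\}$ and $\{t>r\}$, and mark the corresponding integrals by the subscripts $<$ and $>$. Let $m$ be the mass of the first part.

Choose $\omega'$ with $r'=2r$. Then $T(\omega')\le4T(\omega)$, so $\phi(\omega')\ge-\frac32T(\omega)$. For $t\le r$, formula \eqref{eq:drop} gives $\phi_t-\phi'_t\ge\frac3{10}t/(r+t)^2$. Hence
\begin{equation}\label{eq:slow}
R_<(r)\le4\big(\phi(\omega)-\phi(\omega')\big)\le4(S+T)\le36S .
\end{equation}
By \eqref{eq:phit}, we have $\phi_t\ge\frac12t/(r+t)^2$ for $t>r$, and $\phi_t\ge-\frac12$ for all $t$. So $R_>(r)\le2\phi+m$, and
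\begin{equation}\label{eq:Rm}
R(r)\le38S+m .
\end{equation}
We also have
\begin{equation}\label{eq:DR}
D\,M(r)/r\le\max\{1,s/r\}^2R(r).
\end{equation}
For $r\ge s$ this is Lemma \ref{lem:basic}(iii). For $r<s$ it follows from $D=sR(s)/M(s)$, $R(s)\le R(r)$ and $M(r)\le(s/r)M(s)$.

If $m\le R(r)/2$, then \eqref{eq:Rm} and \eqref{eq:DR} finish the proof. Assume from now on that $m>R(r)/2$, so that
\[
R(r)<2m\le4rM_<(r).
\]
If $r\le s$, then $r\le\mu M(r)$. So $R(r)\le4\mu M(r)^2$, and \eqref{eq:muM} and \eqref{eq:DR} finish the proof.

It remains to treat $r>s$. We estimate the two parts of $D=\mu R_>(s)+\mu R_<(s)$ separately. First, $R_>(s)\le\int_{t>r}t^{-1}d\nu\le4R(r)\le16rM(r)$. By \eqref{eq:muM},
\[
\mu R_>(s)\,M(r)/r\le16\mu M(r)^2\lesssim S .
\]
Second, $M_>(r)\le2R(r)\le8M_<(r)$, so $M(r)\le9M_<(r)$. Apply Lemma \ref{lem:basic}(iii) to the part of $\nu$ on $\{t\le r\}$, and then use \eqref{eq:slow}:
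\[
\mu R_<(s)=\frac{sR_<(s)}{M(s)}\le\frac{sR_<(s)}{M_<(s)}\le\frac{rR_<(r)}{M_<(r)}\lesssim\frac{rS}{M(r)} .\qedhere
\]
\end{proof}

\begin{lemma}[Positivity on a Smaller Circle]\label{lem:pos}
There is an absolute constant $c\in(0,1/2]$ with the following property. If $\PT(\mu/4,4L)$ holds and $0<\gamma\le c\Gamma$, then
\begin{equation}\label{eq:pos}
H\ge\frac\gamma2\big(|\Psi|^2+\mu L\big)\qquad\text{on the circle }|\zeta|=1-\gamma .
\end{equation}
\end{lemma}
\begin{proof}
By symmetry let $\zeta=(1-\gamma)e^{i\omega}$ with $\omega\in[0,\pi]$. Then $-\re u=\gamma+(1-\gamma)\xi$. A subscript $0$ on $u,\Psi,H$ marks the value at $\zeta=e^{i\omega}$. We will first fix an absolute constant $\Lambda\ge12$, and then $c$.

\emph{Case $r\ge\Lambda\gamma$.} We have $\re A\le\phi+r|A|$, and $r|A|\le\sqrt\kappa\,T$ by the inequality of arithmetic and geometric means. So \eqref{eq:H} and \eqref{eq:circle} give
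\[
\frac{H_0}{L|\Psi_0|^2}=T+\phi-\frac{\re A}\kappa\ge\Big(1-\frac1\kappa\Big)\phi+\Big(1-\frac1{\sqrt\kappa}\Big)T\ge\Big(1-\frac1\kappa\Big)S\ge\frac S2 .
\]
Next, $|u-u_0|=\gamma$ and $|u+t|\ge r/3-\gamma\ge r/4$. By Lemma \ref{lem:basic}(i),
\[
|M(u)-M(u_0)|\le\frac{4\gamma}r\int\frac{d\nu}{N_t}\le\frac{6\gamma}r|M(u_0)|.
\]
Thus $u/u_0$, $\Psi/\Psi_0$ and $1-\gamma$ all equal $1+O(\gamma/r)$, with constants independent of $\Lambda$. Substituting in \eqref{eq:H} and using \eqref{eq:circle}, we obtain
\[
H\ge\gamma\big(|\Psi|^2+\mu L\big)+H_0-C_1\frac\gamma rLT|\Psi_0|^2-C_1\gamma L|\Psi_0| .
\]
Fix $\Lambda=\max\{12,32C_1\}$. Since $T\le8S$,
\[
H\ge\gamma\big(|\Psi|^2+\mu L\big)+L|\Psi_0|\Big(\frac14S|\Psi_0|-C_1\gamma\Big).
\]
If $|\Psi_0|\le\mu/(2C_1)$, the last term is at least $-\gamma\mu L/2$, and \eqref{eq:pos} follows. Otherwise $r=|\Psi_0||A|\gtrsim\mu M(r)$. This forces $r\gtrsim s$, because $\mu M(r)\ge s$ when $r\le s$. Lemma \ref{lem:margin} then gives $S|\Psi_0|\gtrsim Sr/M(r)\gtrsim D\ge\Gamma$. So the last term is nonnegative for small $c$.

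\emph{Case $r<\Lambda\gamma$.} The reciprocal of a nonzero Stieltjes function is a complete Bernstein function \cite[Theorems 6.2 and 7.3]{ssv}. That is,
\[
F(u)=b_0+b_1u+\int_{(0,\infty)}\frac u{u+t}\,d\sigma(t)
\]
with $b_0,b_1\ge0$ and a positive measure $\sigma$. By Stieltjes inversion and the definition of $\tau$, the measure $\sigma$ has no mass in $(0,\tau)$.

For small $c$ we have $|u|\le(\Lambda+1)\gamma\le\Gamma/3$. Then $|u/(u+t)|\le\Gamma/(\Gamma+t)$ for $t\ge\tau$, and so $|F(u)|\le F(\Gamma)\le F(s)=\mu/s$. Hence $|\Psi|\le2\mu|u|/s$. The last two terms of \eqref{eq:H} are together at most
\[
2L|u||\Psi|\le4(\Lambda+1)^2\gamma^2\mu L/s\le4c(\Lambda+1)^2\gamma\mu L
\]
in modulus. Since $-\re u\ge\gamma$, this gives \eqref{eq:pos} for small $c$.
\end{proof}

\begin{theorem}[Convergence]\label{thm:conv}
Assume $\PT(\mu/4,4L)$, and let $c$ be the constant of Lemma \ref{lem:pos}. Under Assumptions \ref{as:smooth}--\ref{as:convex}, for all $n\ge0$,
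\[
\|\bt_n-\bt^*\|\le\frac{4\sqrt\kappa}{c\Gamma}\,(1-c\Gamma)^n\,\|\bt_0-\bt^*\| .
\]
\end{theorem}
\begin{proof}
Put $\gamma=c\Gamma$ and $\varrho=1-\gamma$. Define
\[
x_k=\bt_k-\bt^*,\qquad q_k=\nabla\LL(\bt_k)-\mu x_k,\qquad p_k=(L-\mu)x_k-q_k .
\]
The function $g(x)=\LL(\bt^*+x)-\LL(\bt^*)-\mu\|x\|^2/2$ is convex with an $(L-\mu)$-Lipschitz gradient. By \cite[Theorem 2.1.5]{nesterov},
\[
g(x_j)\ge g(x_k)+\langle q_k,x_j-x_k\rangle+\frac{\|q_j-q_k\|^2}{2(L-\mu)} .
\]
With $v_k=(L-\mu)g(x_k)-\|q_k\|^2/2$, this reads $v_j\ge v_k+\langle q_k,p_j-p_k\rangle$. Give the minimizer the index $-1$, so that $v_{-1}$, $p_{-1}$ and $q_{-1}$ vanish. We get $0\le v_k\le\langle q_k,p_k\rangle$, and hence $\langle q_k,p_k-\varrho^2p_{k-1}\rangle\ge v_k-\varrho^2v_{k-1}$. Summation gives the off-by-one inequality of \cite{lrp}:
\begin{equation}\label{eq:iqc}
\sum_{k=0}^n\varrho^{-2k}\langle q_k,p_k-\varrho^2p_{k-1}\rangle\ge0 .
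\end{equation}

The function $\Psi+\mu$ has no zero in $|\zeta|\ge1$ by Lemma \ref{lem:quad}. It has none in $\varrho\le|\zeta|<1$, because $H>0$ there by Lemma \ref{lem:pos}. Put $Q=\sum_{k\le n}q_kz^k$. The functions
\[
Y=\frac{Q}{\Psi+\mu},\qquad X=\frac{Fx_0}{\Psi+\mu}-Y,\qquad
W=(L-\mu)X-Q=\frac{(L-\mu)Fx_0}{\Psi+\mu}-(\Psi+L)Y
\]
are therefore holomorphic on $|z|\le1/\varrho$. By \eqref{eq:gen}, the coefficients of $X$ and $W$ of index $k\le n$ are $x_k$ and $p_k$.

Let $\mathbb E$ denote the mean over the circle $|z|=1/\varrho$, and let $\|\cdot\|_2$ be the associated norm. On this circle $1-\varrho^2z=-\bar u$ and $|uF|\le|\Psi|$. By Parseval's identity, \eqref{eq:iqc} says that $\mathbb E\re\langle-\bar uW,Q\rangle\ge0$. Inserting $W$ and $Q=(\Psi+\mu)Y$ gives
\[
\mathbb E\big[H\|Y\|^2\big]\le L\|x_0\|\,\|\Psi Y\|_2 .
\]
By \eqref{eq:pos}, the left side is at least $\frac\gamma2(\|\Psi Y\|_2^2+\mu L\|Y\|_2^2)\ge\gamma\sqrt{\mu L}\,\|\Psi Y\|_2\|Y\|_2$. So $\|Y\|_2\le\sqrt\kappa\,\|x_0\|/\gamma$.

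Finally, \eqref{eq:pos} and $H\le|u|(|\Psi|+L)|\Psi+\mu|$ give
\[
\Big|\frac F{\Psi+\mu}\Big|\le\frac2\gamma\cdot\frac{|\Psi|(|\Psi|+L)}{|\Psi|^2+\mu L}\le\frac{2+\sqrt\kappa}\gamma\le\frac{3\sqrt\kappa}\gamma .
\]
Hence $\varrho^{-n}\|x_n\|\le\|X\|_2\le4\sqrt\kappa\,\|x_0\|/\gamma$.
\end{proof}

\begin{theorem}[Classification of Momentum Mixtures]\label{thm:main}
The following statements hold for every mixture and all $L\ge2\mu>0$.
\begin{enumerate}
\item[(a)] If $\PT(\mu,L)$ fails, then $\rho\ge1$. If it holds, then $1-\rho\lesssim\Gamma$.
\item[(b)] If $\PT(\mu/4,4L)$ holds, then
\[
1-\rho\ \asymp\ 1-\rho_\mu\ \asymp\ \Gamma .
\]
\item[(c)] The conclusion of (b) holds whenever the method converges, from every starting point and at any speed, on all losses in $\FF_{\mu/4,4L}$ on $\mathbb R^3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorems \ref{thm:cycle} and \ref{thm:limit} give (a). Theorems \ref{thm:conv} and \ref{thm:limit} give $c\Gamma\le1-\rho\le1-\rho_\mu\lesssim\Gamma$, which is (b). For (c), apply Theorem \ref{thm:cycle} to $(\mu/4,4L)$.
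\end{proof}

\section{Implementation}\label{sec:impl}

In applications it is often enough to know $R$ up to a constant factor.

\begin{lemma}[Checking the Test]\label{lem:check}
\leavevmode
\begin{enumerate}
\item[(a)] We have $\phi(\omega)\ge0$ if $\xi\le\ell$, and also if $r\le1$ and $R(r)\ge a_0$.
\item[(b)] Let $0<r_0\le2$. If $\phi(\omega)\ge0$ whenever $r\le r_0$, and if $La_0\le r_0^2/8$, then $\PT(\mu/4,4L)$ holds.
\item[(c)] If $\PT(\mu,L)$ holds, then $La_0\le4$, and every $r>0$ with $R(r)\le a_0/56$ satisfies
\[
La_0\le6r^2\qquad\text{or}\qquad r^2\le216/\kappa .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:phit}, $\phi_t\ge0$ for $\xi\le t$, and $\phi\ge(R(r)-a_0)/2$ for $r\le1$.

(b) For $r>r_0$ we have $\xi/(4L)\ge a_0\ge-\phi$. Also $4LA(-1)\le r_0^2/2\le2$.

(c) We have $La_0\le2LA(-1)\le4$, which also settles the case $r\ge1$. For $r<1$, \eqref{eq:phit} and Lemma \ref{lem:basic}(i) give $\phi\le14R(r)-a_0/2\le-a_0/4$ and $|A|\le3a_0/r$. Lemma \ref{lem:all} then yields
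\[
1\le\frac{3r^2}{La_0}+\frac{27\mu a_0}{r^2}.
\]
One of the two terms is at least $1/2$, and $\mu a_0\le4/\kappa$.
\end{proof}

The one-buffer recursion in \cite[Lemma 5.1]{naifar} produces the weights $e^{-\lambda j}$ for every $\alpha$. It is therefore the heavy-ball method, which cannot accelerate. Logarithmically many buffers do retain the fractional speed. Sums of exponentials are a standard way to compress fractional kernels (see \cite{lee}). Here one term per octave suffices, because the compressed kernel is again a mixture and no accumulated error has to be estimated.

\begin{table}[htbp]
\centering
\caption{TFGD with buffers indexed by the integers $0\le i\le\log_2(1/\ell)$}\label{tab:alg}
\begin{tabular}{|l|l|}
\hline
\textbf{Step} & \textbf{Expression}\\
\hline
1. Set up once & $m_i\gets\nu\big((2^{-i-1},2^{-i}]\big)$,\quad $\boldsymbol v_i\gets\boldsymbol0$\\
\hline
2. Refresh the buffers & $\boldsymbol v_i\gets(1-2^{-i})\boldsymbol v_i+\nabla\LL(\bt_k)$\\
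\hline
3. Move and return to step 2 & $\bt_{k+1}\gets\bt_k-\sum_im_i\boldsymbol v_i$\\
\hline
\end{tabular}
\end{table}

\begin{lemma}[Logarithmic Memory]\label{lem:memory}
Let $\nu$ be the TFGD mixture with $\frac12\le\alpha<1$ and $\eta\le2^{-19}(1-\alpha)^2/L$. The method of Table \ref{tab:alg} uses at most $1+\log_2(1/\ell)$ buffers and satisfies $1-\rho\gtrsim\min\{\ell,\eta\mu d_{\alpha,\lambda}\}$.
\end{lemma}
\begin{proof}
The method is the mixture $\tilde\nu$ obtained by rounding each $t$ up to a power of two. So $\tilde a_0=\eta$, $\tilde\ell\ge\ell$, $\tilde A(1)\ge A(1)/2$ and $\tilde R\ge R/2$ on $(0,\infty)$. Put $\delta=1-\alpha$. For $\ell\le r\le\delta/256$, formula \eqref{eq:tfgd} gives
\[
\tilde R(r)\ge\eta\delta r^{-\alpha}/8\ge2\eta\delta^\delta\ge\eta .
\]
By Lemma \ref{lem:check}(a), $\tilde\phi\ge0$ for all $r\le\delta/256$. Now apply Lemma \ref{lem:check}(b), Theorem \ref{thm:main}(b) and Lemma \ref{lem:basic}(iv).
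\end{proof}

\section{Application to Fractional and Aggregated Momentum}\label{sec:app}

The factor $4$ between the two tests disappears into the constants when we optimize over a family of kernels. The optimal rates below are taken over all parameter values.

\begin{theorem}[Optimal Rate of TFGD]\label{thm:tfgd}
Let $0<\alpha\le1$ and $\ell=1-e^{-\lambda}$.
\begin{enumerate}
\item[(a)] For every $\lambda>0$ and every $\eta\le\max\{(1-\alpha)^2,\ell\}/(4L)$,
\[
1-\rho\asymp\Gamma\asymp\min\{\ell,\ \eta\mu d_{\alpha,\lambda}\}.
\]
\item[(b)] Uniformly in $\alpha$ and $\kappa$,
\[
\sup_{\eta,\lambda>0}(1-\rho)\asymp\max\Big\{\frac1\kappa,\ (1-\alpha)\kappa^{-1/(1+\alpha)}\Big\}.
\]
For $\alpha<1$, the second term is attained in order by $\eta=(1-\alpha)^2/(4L)$ and $\ell=(\eta\mu)^{1/(1+\alpha)}$.
\item[(c)] For $\kappa\ge3$,
\[
\sup_{\alpha,\eta,\lambda}(1-\rho)\asymp\frac1{\sqrt\kappa\log\kappa},
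\]
and this order is attained at $\alpha=1-1/\log\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\delta=1-\alpha$. If $\alpha<1$, then $1/M$ has a branch point at $-\ell$, so $\tau=\ell$. If $\alpha=1$, then $D=s\ell/(s+\ell)\le\ell$. In both cases Lemma \ref{lem:basic}(iv) gives
\begin{equation}\label{eq:Gtfgd}
\Gamma\asymp\min\{\ell,\eta\mu\ell^{-\alpha}\}\le(\eta\mu)^{1/(1+\alpha)} .
\end{equation}

(a) The argument of $e^{i\omega}A$ lies in $[0,\omega+\alpha\pi/2]$. So $\phi\ge0$ for $\omega\le\pi\delta/2$. Since $1-\cos(\pi\delta/2)\ge\delta^2$, this covers all $\xi\le\delta^2$. Lemma \ref{lem:check}(a) covers all $\xi\le\ell$. Apply Lemma \ref{lem:check}(b) with $r_0^2=2\max\{\delta^2,\ell\}$, and then Theorem \ref{thm:main}(b).

(b) By (a), the choice $\ell=1/2$, $\eta=1/(8L)$ gives $1-\rho\asymp1/\kappa$. The stated choice gives $1-\rho\asymp(\delta^2/\kappa)^{1/(1+\alpha)}\asymp\delta\kappa^{-1/(1+\alpha)}$, because $\delta^{\delta/(1+\alpha)}\asymp1$.

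For the converse we may assume $\PT(\mu,L)$ and bound $\Gamma$. Put $r=112(\delta+\ell^{1/(1+\alpha)})$. If $r\le1$, then \eqref{eq:tfgd} gives $R(r)\le\eta r^{-\alpha}(\delta+\ell/r)\le\eta/56$, so Lemma \ref{lem:check}(c) applies. If $r>1$, then $L\eta\le4\le6r^2$. Thus one of three cases occurs, and in each we use \eqref{eq:Gtfgd}.
\begin{itemize}
\item If $L\eta\lesssim\delta^2$, then $\Gamma\lesssim(\delta^2/\kappa)^{1/(1+\alpha)}\le\delta\kappa^{-1/(1+\alpha)}$.
\item If $L\eta\lesssim\ell^{2/(1+\alpha)}$, then $L\eta\lesssim\ell^\alpha$, and $\Gamma\lesssim\eta\mu\ell^{-\alpha}\lesssim1/\kappa$.
\item If $r^2\lesssim1/\kappa$, then $\delta\lesssim\kappa^{-1/2}$, and $\Gamma\lesssim\ell\lesssim\kappa^{-1+\delta/2}\lesssim1/\kappa$.
\end{itemize}

(c) The exponent $1/(1+\alpha)$ lies between $\frac12+\frac\delta4$ and $\frac12+\frac\delta2$. We have $\delta\kappa^{-\delta/4}\le4/(e\log\kappa)$ for all $\delta$. At $\delta=1/\log\kappa$ we have $\delta\kappa^{-\delta/2}=e^{-1/2}/\log\kappa$. Now use (b).
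\end{proof}

The next result bounds the speed of any mixture in terms of its first two weights.

\begin{theorem}[First Drop of the Kernel]\label{thm:drop}
Every mixture satisfies
\[
1-\rho\lesssim\sqrt{\vartheta/\kappa},\qquad\text{where }\vartheta=1-a_1/a_0 .
\]
For each $\vartheta\in[1/\kappa,1/2]$, a mixture with two atoms attains this order.
\end{theorem}
\begin{proof}
We may assume $\PT(\mu,L)$. Since $\int t\,d\nu=a_0\vartheta$, we have $R(r)\le a_0\vartheta/r^2$. Letting $y\to\infty$ in Lemma \ref{lem:basic}(iii) gives $D\le\vartheta$. Apply Lemma \ref{lem:check}(c) with $r^2=56\vartheta$. If $La_0\lesssim\vartheta$, then $\Gamma\le\sqrt{\mu a_0}\lesssim\sqrt{\vartheta/\kappa}$. Otherwise $\vartheta\lesssim1/\kappa$, and $\Gamma\le\vartheta\lesssim\sqrt{\vartheta/\kappa}$.

For sharpness, split the mass $a_0=\vartheta/(32L)$ equally between $t_1=\sqrt{\vartheta/\kappa}$ and $t_2=2\vartheta-t_1\ge\vartheta$. For $\xi\le\vartheta/8$, formula \eqref{eq:phit} gives $\phi_{t_2}\ge7/8$ and $\phi_{t_1}\ge-1/2$, so $\phi\ge0$. Lemma \ref{lem:check}(b) applies with $r_0^2=\vartheta/4$. Lemma \ref{lem:basic}(iv) gives $\Gamma\gtrsim\min\{t_1,\mu a_0/t_1\}\asymp t_1$.
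\end{proof}

Aggregated momentum \cite{aggmo} averages $m\ge2$ buffers with the standard coefficients $0,\,0.9,\,0.99,\dots$ Its mixture has mass $\eta/m$ at each point $10^{-i}$, $0\le i<m$.

\begin{theorem}[Aggregated Momentum]\label{thm:aggmo}
For this family,
\[
\sup_{\eta,m}(1-\rho)\asymp\frac1{\sqrt\kappa\,(\log\kappa)^{3/2}} .
\]
\end{theorem}
\begin{proof}
Here $\ell=10^{1-m}$. Summing geometric series gives $A(1)\asymp\eta10^m/m$ and $R(r)\lesssim\eta/(mr)$ for all $r>0$. For $\ell\le r\le1$, a single term gives $R(r)\gtrsim\eta/(mr)$.

By Lemma \ref{lem:check}(a,b), the test $\PT(\mu/4,4L)$ holds for $\eta=c_1/(Lm^2)$, with $c_1$ a small absolute constant. Then $1-\rho\gtrsim\min\{10^{-m},10^m/(\kappa m^3)\}$. Choose the least $m\ge2$ with $100^m\ge\kappa m^3$. Then $m\asymp\log\kappa$, and both terms have the claimed order.

Conversely, assume $\PT(\mu,L)$. If $10^m\le\kappa^{1/4}$, then $\Gamma\le\mu A(1)\lesssim\kappa^{-3/4}$, which suffices. Otherwise $m\gtrsim\log\kappa$, and it suffices to show $\Gamma\lesssim(\kappa m^3)^{-1/2}$. Lemma \ref{lem:check}(c), with $r$ a large multiple of $1/m$, gives $L\eta\lesssim m^{-2}$ or $\kappa\lesssim m^2$. In the first case $\Gamma^2\le\mu sR(s)\lesssim\mu\eta/m\lesssim1/(\kappa m^3)$. In the second case, note that $M$ vanishes between $-10\ell$ and $-\ell$. So $\Gamma\le\tau\le10\ell\lesssim m^{-5/2}\lesssim(\kappa m^3)^{-1/2}$.
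\end{proof}

\begin{theorem}[One-Third Rule]\label{thm:third}
If $\nu(\{1\})\ge a_0/3$ and $a_0\le1/(4L)$, then $1-\rho\asymp1-\rho_\mu$ for every $\mu\le L/2$. Conversely, for each $b\in[0,1/3)$ and each $a_0>0$, some mixture of mass $a_0$ with $\nu(\{1\})=ba_0$ fails to converge on $\FF_{\mu,L}$ for all small $\mu$.
\end{theorem}
\begin{proof}
For $\xi\le1$, formula \eqref{eq:phit} gives $\phi\ge\frac{a_0}3(1-\xi)-\frac12\cdot\frac{2a_0}3\ge-a_0\xi$. For $\xi\ge1$ we have $\phi\ge-a_0\ge-a_0\xi$. So $\PT(\mu/4,4L)$ holds, and Theorem \ref{thm:main}(b) applies.

For the converse, place the remaining mass at one point $t$. For fixed $\omega>0$, as $t\to0$ and $\mu\to0$,
\[
\phi+T\ \longrightarrow\ a_0\Big(b\cos\omega-\frac{1-b}2\Big)+\frac\xi L .
\]
The limit is negative at $\omega=2\pi/K$ for large $K$. Apply Theorem \ref{thm:cycle}.
\end{proof}

\subsection*{Key Observations}

\begin{table}[htbp]
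\centering
\caption{Order of $1/(1-\rho)$ under optimal tuning, as $\kappa\to\infty$}\label{tab:rates}
\begin{tabular}{lcl}
\toprule
Method & Iterations per digit & Source\\
\midrule
Heavy ball ($\alpha=1$) & $\kappa$ & \cite{gtd}; Theorem \ref{thm:tfgd}(b)\\
TFGD, fixed $\alpha\in(0,1)$ & $\kappa^{1/(1+\alpha)}$ & Theorem \ref{thm:tfgd}(b)\\
Aggregated momentum & $\sqrt\kappa\,\log^{3/2}\kappa$ & Theorem \ref{thm:aggmo}\\
TFGD, best $\alpha$ & $\sqrt\kappa\,\log\kappa$ & Theorem \ref{thm:tfgd}(c)\\
Nesterov's method & $\sqrt\kappa$ & \cite{nesterov}\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{Both Ingredients of TFGD Are Needed}: There is no acceleration at $\alpha=0$ or $\alpha=1$. For $0<\alpha<1$ and $\lambda=0$, the function $1/P_\mu$ has a branch point at $z=1$, so convergence is not linear even on a quadratic. Together, fractional order and tempering come within a logarithm of Nesterov's rate (Table \ref{tab:rates}), and no tuning removes that logarithm.
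\item \textbf{The Alignment Coefficient}: Theorem \ref{thm:tfgd}(a) confirms a gain of order $d_{\alpha,\lambda}$, until the speed reaches the forgetting rate $1-e^{-\lambda}$.
\item \textbf{The Step Size Must Depend on the Memory}: Take $\eta=1/L$, $\alpha=0.9$ and $K=12$. As $\lambda\to0$ and $\mu/L\to0$, the quantity $L(\phi+T)$ tends to
\[
\Big(2\sin\frac\pi{12}\Big)^{-0.9}\cos\frac{13\pi}{24}+1-\cos\frac\pi6=-0.102\ldots
\]
For small $\lambda$, the iterates can therefore approach a regular $12$-gon. So the convergence claim for $\eta=1/L$ in \cite[Theorem 4.1]{naifar} does not hold for all $\alpha$ and $\lambda$.
\end{itemize}

\section{Conclusion and Future Work}\label{sec:conc}

Up to absolute constants, the worst-case analysis of a momentum mixture reduces to two scalar computations.
\begin{itemize}
\item \textbf{Stability} is decided by the polygon test, up to a factor $4$ in $\mu$ and $L$ (Theorems \ref{thm:cycle} and \ref{thm:conv}).
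\item \textbf{Speed} is then given by the index $\Gamma$, and agrees with the speed on one quadratic (Theorem \ref{thm:main}).
\end{itemize}
For TFGD this gives the optimal complexity at every fractional order. The best order is retained with $O(\log\kappa)$ buffers (Lemma \ref{lem:memory}).

\textbf{Future Directions} include:
\begin{itemize}
\item The exact stability boundary. Theorem \ref{thm:main} does not decide convergence for kernels that pass $\PT(\mu,L)$ and fail $\PT(\mu/4,4L)$.
\item Stochastic gradients, where one can ask whether the noise floor is also comparable to its value on quadratics.
\item Signed mixtures, for which the monotonicity in Lemma \ref{lem:basic} is no longer available.
\end{itemize}

\end{document}
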